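\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\tp}{\operatorname{top}}

\title{A Randomized $o(n\log n)$ Algorithm for the Indirect Covering Subtree Problem with Integer Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the indirect covering subtree problem we choose a subtree of a given tree and pay for its length and for every customer that is too far from it. Spoerhase (2010) solved the problem in $O(n\log n)$ time and proved this optimal on a real-number RAM. We show that the bound can be beaten on the word RAM if lengths, radii and penalties are integers bounded by a polynomial in $n$. We give a Monte Carlo algorithm that finds an optimal subtree in time $O(n\log n/\log\log n)$. If no penalty exceeds $P\ge2$, a variant runs in time $O(n(\sqrt{\log n}+\log P)(\log\log n)^2)$, which is $n\log^{1/2+o(1)}n$ for unit penalties. The error probability is $O(\log^{-a}n)$ for any prescribed constant $a$. Under the same assumptions the bounds carry over to single maximum coverage location and to the $(1,X)$-medianoid problem on trees.
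\end{abstract}

\section{Problem Definitions and Related Work}

Let $T=(V,E)$ be a tree with $n$ nodes and non-negative edge lengths $c(e)$, and let $d$ be its metric. Every node $u$ is a customer with a \emph{radius} $\varrho(u)\ge0$ and a \emph{penalty} $\pi(u)\ge0$. A subtree $Y$ \emph{covers} $u$ if $d(u,Y)\le\varrho(u)$. We write $c(Y)$ for the length of $Y$ and $p(Y)$ for the total penalty of the customers it does not cover. The \emph{indirect covering subtree problem} \cite{kim} is to minimize $c(Y)+p(Y)$. Minimizing $p(v)$ over single nodes $v$ is the \emph{single maximum coverage location problem} \cite{mzh}.

Throughout this paper, lengths, radii and penalties are integers of size $n^{O(1)}$, and $P\ge2$ is an upper bound on the penalties. We use the standard word RAM with words of $\Theta(\log n)$ bits and access to random words.

\subsection{Related Work and Previous Results}

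Kim, Lowe, Tamir and Ward \cite{kim} solved indirect covering subtree in $O(n\log^2n)$ time. Spoerhase and Wirth \cite{sw} saved a factor $\log\log n$ for single maximum coverage location. Spoerhase \cite{sp} then reached $O(n\log n)$ for both problems by merging sorted lists along a decomposition into two-terminal subtrees. He also proved a lower bound of $\Omega(n\log n)$ on a real-number RAM, even for unit penalties. That bound does not apply to integer data on a word RAM. Nevertheless, we know of no faster algorithm in that setting, randomized or not.

Some related problems are known to become easier on the word RAM. Chan and P\u{a}tra\c{s}cu \cite{cp} count inversions and answer $n$ offline planar dominance counting queries in $O(n\sqrt{\log n})$ time. Wavelet trees \cite{ggv} can be built within the same bound \cite{bgks,mnv}. These algorithms use the full data only on every $\sqrt{\log n}$-th level of a recursion and pack short pieces of it into words in between.

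\subsection{Contribution and Outline of this Paper}

For the inputs described above we solve indirect covering subtree by Monte Carlo algorithms with running times
\[
O\Bigl(\frac{n\log n}{\log\log n}\Bigr)\qquad\text{and}\qquad
O\bigl(n(\sqrt{\log n}+\log P)(\log\log n)^2\bigr).
\]
The first bound is $o(n\log n)$ for all these inputs. The second is $n\log^{1/2+o(1)}n$ whenever $P\le2^{\sqrt{\log n}}$.

We use the lists of \cite{sp} and the packing scheme of \cite{cp,bgks,mnv}, but two obstacles prevent a direct combination. First, the keys of the lists are shifted by different amounts in every merge, so we cannot replace them by their ranks once and for all. Second, a single penalty may fill a whole word. We therefore leave the long numbers in place and let the packed lists request short sketches of them. The idea of comparing sums through prefixes modulo a random prime is due to Nisan \cite{nisan}; see also Viola \cite{viola}. To sort by such requests we use the range reduction of Kirkpatrick and Reisch \cite{kr}, with hashed prefixes as in signature sort \cite{ahnr}. The sketches are so short that many answers may be wrong. We show that the errors stay local, so that we can discard almost all nodes while keeping an optimal one. Only the survivors are evaluated exactly.

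Section~\ref{sec:lists} reduces the problem to prefix sums in sorted lists, and Section~\ref{sec:sort} sorts these lists in packed form. The two algorithms follow in Sections~\ref{sec:general} and~\ref{sec:small}. Section~\ref{sec:impl} treats related location problems.

\section{From Subtrees to Sorted Lists}\label{sec:lists}

Put $\lambda:=\lceil\log_2n\rceil$. We assume that $n$ is sufficiently large. We also assume that $T$ has maximum degree three, since a node of larger degree can be replaced by a path of zero-length edges whose new nodes have penalty zero. Root $T$ arbitrarily. Let $f(v)$ be the father of $v$, and $\delta(v)$ its distance from the root. Radix sort orders $m$ polynomially bounded integers in $O(n+m)$ time.

Our first step is a variant of the dynamic program of Kim et al.

\begin{lemma}\label{lem:dp}
In $O(n\log\log n)$ time we can compute integers $0\le b(v)\le\pi(V)$ such that $p(v)-b(v)$ is the least cost of a subtree with highest node $v$. Given $v$, such a subtree can be found in $O(n)$ time.
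\end{lemma}
\begin{proof}
The nodes that cover $u$ form a subtree. Its highest node $\tp(u)$ is an ancestor of $u$, possibly $u$ itself. Two subtrees meet if and only if one contains the highest node of the other. Hence a subtree $Y$ with highest node $v$ covers $u$ if and only if $v$ covers $u$ or $\tp(u)\in Y-v$, and these cases exclude each other. Let $g(x)$ be the total penalty of the customers with $\tp(u)=x$. Then $Y$ costs $p(v)-\sum_{x\in Y-v}(g(x)-c(x,f(x)))$. The largest possible value of this sum is
\[
b(v)=\sum_{x\text{ son of }v}\max\{0,\ b(x)+g(x)-c(x,v)\},
\]
and the positive terms indicate the edges to take.

To find the nodes $\tp(u)$, treat the customers by decreasing $\delta(u)-\varrho(u)$. Before treating $u$, contract all edges $(x,f(x))$ with $\delta(f(x))\ge\delta(u)-\varrho(u)$. Then $\tp(u)$ is the highest node in the class of $u$. Radix sort and union--find give the time bound.
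\end{proof}

It remains to minimize $F(v):=p(v)+o(v)$, where $o(v):=\pi(V)-b(v)$. We shall only use that the offsets $o(v)$ are non-negative and polynomially bounded integers.

We need a decomposition that can be built in linear time, and take Frederickson's topology tree \cite{fred}. It consists of partitions $\CC_0,\dots,\CC_H$ of $V$ into connected \emph{clusters}, from the singletons up to $\{V\}$. Call an edge between two clusters of $\CC_\ell$ eligible if at most two edges leave their union. We obtain $\CC_{\ell+1}$ by uniting clusters along a maximal matching of eligible edges. Only singletons can be left by three edges. Suppose that $m_3$ of the $m\ge2$ clusters are of this kind. Then at most $3m_3$ edges are ineligible, while the leaves of the contracted tree supply more than $m_3$ eligible ones. The matching thus has at least $(m-1)/20$ edges, and $|\CC_{\ell+1}|\le\frac{39}{40}|\CC_\ell|$. So $H=O(\lambda)$, and the construction takes $O(n)$ time. A \emph{terminal} of a cluster is a node incident with an edge leaving it. Each cluster has at most two terminals, whose distance we record.

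A cluster $C\in\CC_\ell$ owns at most six \emph{lists of level $\ell$}, each with one entry per node of $C$. For each terminal $s$ there is a list of \emph{site entries} with keys $d(s,v)$ and a list of \emph{customer entries} with keys $\varrho(v)-d(v,s)$. If $C$ has just been formed from $A$ and $B$ along an edge with endpoint $s\in A$, it also owns a \emph{cross list}. This list has a customer entry with key $\varrho(u)-d(u,s)$ for each $u\in A$ and a site entry with key $d(s,v)$ for each $v\in B$. A second cross list arises by exchanging $A$ and $B$.

To break ties, number the nodes from $0$ to $n-1$. Replace a key $z$ of node $i$ by $2nz+i$ in a site entry and by $2nz+n+i$ in a customer entry. Now the keys of a list are distinct. In a cross list, customer $u$ has a smaller key than site $v$ exactly if $v$ does not cover $u$. Let $S_L(y)$ be the total penalty of the customer entries of $L$ with key less than $y$. The clusters of two distinct nodes are united exactly once, so
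\begin{equation}\label{eq:F}
F(v)=o(v)+\sum_L S_L(\key_L(v)),
\end{equation}
where $L$ ranges over the at most $H$ cross lists in which $v$ is a site.

Paths leave a cluster through its terminals. Therefore a list, restricted to a child cluster, is a list of that child with all keys shifted by one constant. By induction, for $\ell'\le\ell$ a list of level $\ell$ is the union of at most $2^{\ell-\ell'}$ shifted lists of level $\ell'$. We call them its \emph{parts} on level $\ell'$. The parts and their shifts can be enumerated in time $O(2^{\ell-\ell'})$ for one list, and in time $O(|\CC_{\ell'}|)$ for all lists of level $\ell$. In particular, the lists of one level can be written down and sorted in $O(n)$ time. By climbing the hierarchy we find all keys of one node in $O(\lambda)$ time.

\begin{lemma}\label{lem:exact}
For an integer $1\le h\le\lambda$, any $m$ given values $S_L(y)$ can be computed in time $O(n\lambda/h+m2^h)$. Hence $F$ can be evaluated at $m$ nodes in time $O(n\lambda/h+m\lambda2^h)$.
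\end{lemma}
\begin{proof}
Sort the lists on the levels divisible by $h$ and compute their prefix sums. A query on level $\ell$ is a sum of at most $2^h$ queries to parts on level $h\lfloor\ell/h\rfloor$. One radix sort locates all queries that arrive on the same level.
\end{proof}

\section{Sorting the Lists in Packed Form}\label{sec:sort}

The lists have $O(n\lambda)$ entries altogether, and we cannot afford constant time for each. In this section we sort them, up to local errors, in time $O(n\sqrt\lambda\log^2\lambda)$.

Fix a constant $a\ge4$. Let $\kappa$ and $k$ be the least powers of two with $2^\kappa\ge\lambda^a$ and $k\ge\sqrt\lambda$. Thus $\kappa=\Theta(\log\lambda)$, and any quantity in $O(\lambda^3)$ is less than $2^\kappa$. We call the $O(\kappa)$ numbers $\kappa,2\kappa,4\kappa,\dots,k$ the \emph{orders}. Choose $W=O(\lambda)$ such that all keys, shifts, prefix sums and values of $F$ have absolute value below $2^{W-2}$.

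Strings are stored packed, with $\Theta(\lambda)$ symbols per word. We describe operations on them as computations of fixed multitape Turing machines. After $o(n)$ preprocessing, $t$ steps of such a machine can be simulated in $O(1+t/\lambda)$ time \cite{hpv}: for a small constant $\varepsilon$, one tabulates the effect of $\varepsilon\lambda$ steps on the cells near the heads. A \emph{pass} is a computation that takes a linear number of steps. Merge sort orders $m$ records of $s$ bits in $O(ms\log m)$ steps.

\subsection{Sketches}

Let $h$ be an order and $\beta:=24h$. A \emph{scheme of order $h$} consists of a uniformly random integer $R\in[0,2^W)$ and an independent prime $q$, drawn uniformly from $\Omega(2^\beta/\beta)$ primes between $2^\beta$ and $2^{\beta+1}$. A sieve finds these primes in $n^{o(1)}$ time. For integers $z\in[0,2^W)$ and $j\ge0$ define the \emph{prefix}, the \emph{fingerprint} and the \emph{sketch}
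\[
[z]_j:=\lfloor(z+R)/2^j\rfloor,\qquad
\varphi_j(z):=[z]_j\bmod q,\qquad
\sigma_j(z):=\lfloor z2^{\beta-j}\rfloor\bmod q2^\beta .
\]
Note that $[z]_{W+1}=0$. A set $Z$ of such integers is \emph{safe} if the following holds for all $z,z'\in Z$ and $0\le j\le W$.
\begin{enumerate}
\item[(a)] If $\varphi_j(z)=\varphi_j(z')$, then $[z]_j=[z']_j$.
\item[(b)] If $z=z_1+\dots+z_m$ with $m<2^h$ non-negative integer \emph{terms} $z_i$, then
\[
\varphi_j(z)=\Bigl\lfloor 2^{-\beta}\Bigl(\bigl(\sigma_j(R)+\textstyle\sum_i\sigma_j(z_i)\bigr)\bmod q2^\beta\Bigr)\Bigr\rfloor .
\]
\end{enumerate}

\begin{lemma}\label{lem:safe}
A fixed set of at most $2^{6h}$ integers in $[0,2^W)$ is safe with probability at least $1-2^{-10h}$.
\end{lemma}
\begin{proof}
A non-zero difference of two prefixes has at most $W+1$ prime factors. So (a) fails with probability at most $2^{12h}\cdot O(W^2\beta)\cdot2^{-\beta}\le2^{-11h}$.

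For (b) let $N:=\lfloor(z+R)2^{\beta-j}\rfloor$. Before reduction modulo $q2^\beta$, the $m+1$ sketches add up to $N-e$, where $0\le e\le m$, and $e=0$ if $j\le\beta$. The formula is correct if $e\le N\bmod2^\beta$. For $j>\beta$, the number $N\bmod2^\beta$ consists of the bits $j-\beta,\dots,j-1$ of $z+R$ and is uniformly distributed. Thus (b) fails with probability at most $2^{6h}(W+1)2^{h-\beta}\le2^{-16h}$.
\end{proof}

A \emph{request} is an index $j\le W$, padded to the length $O(h)$ of a sketch.

\begin{lemma}\label{lem:answer}
After $o(n)$ preprocessing per scheme, given $z\in[0,2^W)$ and a string of $s$ bits consisting of requests and separators, we can replace every request $j$ by $\sigma_j(z)$ in total time $O(1+s/\lambda)$.
\end{lemma}
\begin{proof}
Write $z$ as a sum of $O(1)$ numbers whose one-bits lie in disjoint windows of at most $\lambda/4$ positions. As the windows are disjoint, $\sigma_j(z)$ is the sum of their sketches modulo $q2^\beta$. Cut the string between requests into $O(1+s/\lambda)$ pieces of at most $\lambda/4$ bits. A table indexed by a window, its content and a piece answers all requests of the piece at once. A pass adds up the answers.
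\end{proof}

\subsection{Arrangements}

Levels divisible by $k$ are \emph{base levels}. We store their lists, the \emph{base lists}, explicitly and in sorted order. This takes time $O(n\lambda/k)=O(nk)$. For any other level $\ell$, let $h(\ell)$ be the least order that does not divide $\ell$. We call it the order of the level and of its lists. The \emph{source} of a level $\ell$ of order $h$ is the level $h\lfloor\ell/h\rfloor$. It is a base level or has order at least $2h$. Passing repeatedly to the source leads to the base level $k\lfloor\ell/k\rfloor$. The parts of a list on that level are its \emph{base parts}.

There are $O(\lambda)$ levels of order $\kappa$ and $O(\lambda/h)$ levels of each order $h>\kappa$. Together with the geometric decrease of $|\CC_\ell|$ this gives
\begin{equation}\label{eq:sums}
\sum_\ell h(\ell)=O(\lambda\kappa),\qquad
\sum_\ell h(\ell)^2=O(\lambda k),\qquad
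\sum_\ell|\CC_{k\lfloor\ell/k\rfloor}|=O(nk).
\end{equation}

The \emph{arrangement} of a base list is its sorted order. An arrangement of a list $L$ of order $h$ is any interleaving of the arrangements of its parts on the source level. It is specified by the sequence of $h$-bit part numbers. We store this sequence as a wavelet tree, that is, a balanced binary tree over the parts in which each inner vertex holds a bit string saying how its two sides are interleaved. With one pass per vertex, the tree and rank directories for its strings are built in time $O(|L|h^2/\lambda)$ plus $O(1)$ per part. By \eqref{eq:sums} this is $O(nk)$ for all lists. Fewer than $k$ vertices lie between a list and any of its base parts. Hence the key at a given position can be retrieved in $O(k)$ time.

A \emph{labelling} of an arranged list attaches a string to every position. It is stored as the concatenation of these strings with separators.

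\begin{lemma}\label{lem:transport}
Given labellings of arranged lists, at most one per list and of total length $N$, the following two steps take time $O(nk+N/k)$.
\begin{enumerate}
\item[(1)] Split every labelling into labellings of the base parts.
\item[(2)] Give each entry of each base list the concatenation of the strings that have arrived for it, ordered by their list of origin.
\end{enumerate}
The same bound holds for the reverse steps, applied to strings of total length $O(N)$.
\end{lemma}
\begin{proof}
For (1), make one pass at each wavelet tree vertex on the way down. Every symbol meets fewer than $k$ vertices, which costs $O(kN/\lambda)=O(N/k)$. The number of passes is $O(nk)$ by \eqref{eq:sums}. For (2), note that a base list is a base part of at most $6k$ lists. Interleave their labellings position by position in $O(k)$ passes. This again costs $O(nk+N/k)$. Cutting the results into one string per entry costs $O(N/\lambda)$ plus $O(1)$ for each of the $O(nk)$ base entries. All these operations can be carried out in reverse at the same cost.
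\end{proof}

\subsection{Sorting with Local Errors}

Along with the arrangement of $L$ we construct a non-decreasing function $r_L$ with $r_L(-\infty)=0$ and $r_L(\infty)=|L|$. We say that $L$ is \emph{right at $y$} if the first $r_L(y)$ positions hold exactly the entries with key less than $y$. For base lists, $r_L$ is given by binary search, and they are right everywhere.

We shall draw several random sets of nodes, each of expected size $n^{1-o(1)}$. If one exceeds twice its expected size, we give up and return an arbitrary node. This has probability $n^{-\omega(1)}$, and we disregard it from now on.

\begin{lemma}\label{lem:sort}
In time $O(nk\kappa^2)$ we can compute arrangements of all lists, and functions $r_L$ that can be evaluated in $O(\lambda^2)$ time, with the following property. For every list $L$ of order $h$ and every fixed integer $y$, the list $L$ is right at $y$ with probability at least $1-2^{-8h}$.
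\end{lemma}
\begin{proof}
We treat the orders $h$ from largest to smallest, and all lists of one order together. Draw a scheme of order $h$ and make each node a \emph{pivot} independently with probability $2^{-4h}$. Put $M:=2^{5h}$.

\emph{Blocks.} Let $y_1<\dots<y_m$ be the keys of the pivots in $L$, and let $y_0=-\infty$ and $y_{m+1}=\infty$. For a part $L'$ on the source level with shift $t$, its $i$-th segment consists of the positions $r_{L'}(y_i-t)+1,\dots,r_{L'}(y_{i+1}-t)$. The segments partition the arrangement of $L'$ because $r_{L'}$ is monotone. Block $i$ is the concatenation of the $i$-th segments of all parts. The blocks, taken in order, form a provisional arrangement of $L$. Finding the segments costs $O(n2^{-3h}\lambda^2)$ per level, plus $O(1)$ per part. Over all levels, the provisional arrangements take time $O(nk)$.

We now sort every block of at most $2M$ entries by the procedure below. It always returns a permutation of the block. We apply this permutation to the part numbers and thereby obtain the final arrangement, in which each block has the same positions and entries as before. To evaluate $r_L(y)$, find $i$ with $y_i<y\le y_{i+1}$, run a binary search for $y$ in block $i$, and add the lengths of the earlier blocks. Binary search is monotone in $y$ even on an unsorted array: where two searches first diverge, the one for the smaller value goes left. So $r_L$ is non-decreasing.

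\emph{Sorting a block.} Add $2^{W-2}$ to the keys of the base entries and to the shifts of the base parts. Each key of $L$, increased by $2^{W-1}$, is then a sum $z$ of two non-negative terms. A \emph{task} $(G,i,j)$ consists of a set $G$ of entries on which $[z]_j$ is constant and asks for the ranks of the values $[z]_i$, with equal ranks for equal values. We start with the whole block, $i=0$ and $j=W+1$.

Tasks with $|G|=1$ are trivial. If $j=i+1$, the values $[z]_i$ differ by at most one, and their fingerprints reveal their order. Otherwise let $j':=\lfloor(i+j)/2\rfloor$ and group $G$ by $\varphi_{j'}$. Create a task $(G',i,j')$ for each group $G'$, and a task $(G^*,j',j)$ where $G^*$ contains one member of each group. The answers combine lexicographically.

The sum of $|G|-1$ over the current tasks never increases. So in each of the $O(\log W)=O(\kappa)$ rounds, the non-trivial tasks have total size at most twice the block size. Entries are named by their positions in the block. A round, including the later combination of answers, thus needs a constant number of sorts of $O(h)$-bit records, or $O(h^2)$ machine steps per entry. Finally we sort the block by rank, breaking ties by position. The time bound holds whatever fingerprints are received. The result is the sorted block if property (a) holds for its numbers $z$ and the fingerprints are correct.

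The requests of one round form a labelling of length $O(|L|h)$ of the provisional arrangement. We send them down by Lemma~\ref{lem:transport} and apply Lemma~\ref{lem:answer} in two ways. After step (1), the labelling of each base part is answered for its shift and for $R$. After step (2), each base entry answers its requests for its own key. On the way back the three sketches are added, and the formula in (b) gives the fingerprints. By \eqref{eq:sums}, one round for each of the $O(\kappa)$ orders costs $O(nk\kappa+n\lambda\kappa/k)=O(nk\kappa)$ in total, including the sorts. The time bound follows.

\emph{Error probability.} Let $Z$ consist of the $M$ largest keys of $L$ below $y$ and the $M$ smallest keys not below $y$, as far as they exist. This set does not depend on any random choice. Suppose that
\begin{enumerate}
\item[(i)] each of the two halves of $Z$ contains a pivot or has fewer than $M$ elements,
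\item[(ii)] each part on the source level, with shift $t$, is right at $z-t$ for all $z\in Z$, and
\item[(iii)] the set $Z+2^{W-1}$ is safe.
\end{enumerate}
Let $y_i<y\le y_{i+1}$. By (i), all keys in $[y_i,y_{i+1}]$ belong to $Z$. By (ii), the earlier blocks hold exactly the keys below $y_i$, and block $i$ holds exactly the keys in $[y_i,y_{i+1})$. Moreover, each of its segments is sorted, since its part is right at all these keys and at $y_{i+1}$. By (iii), the procedure sorts the block, so the part numbers describe its true order. Hence $L$ is right at $y$.

Condition (i) fails with probability at most $2\exp(-2^h)$. The parts are base lists or have order at least $2h$. By induction, (ii) therefore fails with probability at most $2^h\cdot2M\cdot2^{-16h}=2^{1-10h}$. Condition (iii) fails with probability at most $2^{-10h}$. The sum is below $2^{-8h}$.
\end{proof}

\section{An $O(n\log n/\log\log n)$ Algorithm}\label{sec:general}

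We begin by sampling $\lceil\sqrt n\rceil$ nodes independently and uniformly. Lemma~\ref{lem:exact} with $h=\lceil\lambda/4\rceil$ evaluates them in $O(n)$ time. Let $\tau$ be the least value found. With probability $1-n^{-\omega(1)}$ the sample contains one of the $\lceil n^{2/3}\rceil$ best nodes, and then at most $n^{2/3}$ nodes satisfy $F(v)<\tau$. We fix such a sample and try to identify these nodes.

\begin{lemma}\label{lem:filter}
In time $O(n\lambda/\log\lambda)$ we can compute a set $U\subseteq V$ such that, for each fixed node $v$, the equivalence $v\in U\Leftrightarrow F(v)<\tau$ holds with probability at least $1-2^{-6\kappa}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:sort} and draw a new scheme of order $\kappa$.

\emph{The search.} Every node $v$ first compares $\varphi_0(F(v))$ with $\varphi_0(\tau)$. If they agree, it is discarded. Otherwise it runs a binary search on $0,\dots,W+1$ for an index $i$ such that the prefixes of $F(v)$ and $\tau$ differ at $i$ and agree at $i+1$. These two prefixes differ by exactly one, so their fingerprints tell whether $F(v)<\tau$. All searches run together in $O(\kappa)$ rounds. In each round, every node $v$ has one request $j(v)$ and needs $\varphi_{j(v)}(F(v))$.

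We write each summand of \eqref{eq:F} as a sum of few terms and use (b). In a round, every node hands its request to its $O(k)$ base entries. The reverse steps of Lemma~\ref{lem:transport} carry copies to its site entries in the cross lists. Each site entry then \emph{collects} the sum of the sketches of its terms, as described below. These sums are sent down again. Each base entry adds up what it receives in one pass, and each node adds up the results of its base entries and the sketches of $o(v)$ and $R$. The labellings have length $O(n\lambda\kappa)$. Apart from collecting, a round therefore costs $O(nk\kappa)$.

\emph{The terms.} Let $h_0:=\lfloor\frac18\log_2\lambda\rfloor$ and $D:=\lceil\lambda^{1/3}\rceil$. Before the first round, mark each node independently with probability $2^{-2h_0}=\Theta(\lambda^{-1/4})$. For every marked node $u$ and every cross list $L$ containing it, compute and store $S_L(\key_L(u))$. These are $O(n\lambda^{3/4})$ values. Lemma~\ref{lem:exact} with $h=h_0$ finds them in time $O(n\lambda/\log\lambda)$.

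A site entry $v$ looks at the $D$ positions before it, or at all earlier positions if there are fewer. If one of them is marked, let $u$ be the nearest such entry. The terms of $v$ are then the value stored for $u$ and the penalties of the customer entries from $u$ up to $v$. If none is marked, the terms are the penalties of the customer entries in these positions.

To collect the sketches, every entry copies the requests found in the next $D$ positions and sends them to its base entry. The base entry returns its mark and answers the requests by Lemma~\ref{lem:answer} for its penalty, taken as zero if it is a site. If it is marked, it also answers each list's requests for the value stored for that list. The labellings have length $O(n\lambda D\kappa)$, so this costs $O(nkD\kappa+n\lambda^{3/4})$. Copying requests and adding answers among nearby positions takes $O(D^2\kappa)$ machine steps per entry, or $O(nD^2\kappa)$ time in total. All rounds together cost $O(n\lambda^{5/6}\kappa^2)$.

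\emph{Error probability.} Fix $v$ and a cross list $L$ in which it is a site. Consider the $D$ true predecessors of $v$ in $L$, as far as they exist. Suppose that $L$ is right at their keys, at $\key_L(v)$ and at $\key_L(v)+1$. Then they and $v$ occupy their true positions. Suppose further that one of them is marked or that there are fewer than $D$. Then the terms add up to $S_L(\key_L(v))$. These suppositions fail with probability at most $(D+2)2^{-8\kappa}+\exp(-\Omega(\lambda^{1/12}))$.

If they hold for all lists in \eqref{eq:F}, then $F(v)$ has been written as a sum of $O(\lambda D)<2^\kappa$ terms. If in addition $\{F(v),\tau\}$ is safe, the search of $v$ is correct. The total failure probability is at most $O(\lambda D)2^{-8\kappa}+2^{-10\kappa}\le2^{-6\kappa}$.
\end{proof}

Let $v^*$ be the minimizer of $F$ with the least number. If $F(v^*)=\tau$, the sample already contains an optimal node. Otherwise $v^*\in U$ with probability at least $1-2^{-6\kappa}$. By Markov's inequality, with probability at least $1-2^{-\kappa}$ at most $n2^{-5\kappa}$ nodes are classified wrongly, and then
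\begin{equation}\label{eq:U}
|U|\le n2^{-5\kappa}+n^{2/3}\le n2^{-4\kappa}.
\end{equation}
If $U$ is larger than $n2^{-4\kappa}$, we return the best sampled node. Otherwise Lemma~\ref{lem:exact} with $h=\kappa$ evaluates $F$ on $U$ in time $O(n\lambda/\log\lambda)$. We take the best node of $U$ and the sample, and turn it into a subtree by Lemma~\ref{lem:dp}. The result is optimal with probability $1-O(2^{-\kappa})=1-O(\lambda^{-a})$.

\begin{theorem}\label{thm:general}
Let $a$ be a constant. For polynomially bounded integer lengths, radii and penalties, a randomized word RAM algorithm solves the indirect covering subtree problem in worst-case time $O(n\log n/\log\log n)$ with error probability $O(\log^{-a}n)$.\qed
\end{theorem}

\section{A Faster Algorithm for Small Penalties}\label{sec:small}

Only two steps above take more than $O(nk\kappa^2)$ time: providing the terms and their sketches, and evaluating $U$. We now replace both.

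Label every arranged list with the penalties of its entries, using zero for sites. The labelling of a list of order $h$ arises from those on its source level by interleaving along a wavelet tree of depth at most $h$. By \eqref{eq:sums}, all labellings take time $O(nk+n\kappa\log P)$.

Cut each list into chunks of $\lambda$ positions. A pass computes the prefix sums within the chunks, each with $O(\log P+\kappa)$ bits. For each chunk we also store the total of all earlier chunks. This takes time $O(n(\log P+\kappa))$. The total penalty in the first $r$ positions of a list is now available in constant time, as the sum of a stored total and a short local sum.

In the search of Lemma~\ref{lem:filter}, a site entry uses as its terms the two numbers that describe the positions before it. The requests of a chunk are answered for the stored total by Lemma~\ref{lem:answer} in time $O(\kappa)$. There are $O(n)$ chunks. The sketch of a local sum is found by a shift and a long division in $O(\kappa(\log P+\kappa))$ machine steps. Collecting thus takes time $O(n\kappa(\log P+\kappa))$ per round. The two terms of $v$ in $L$ add up to $S_L(\key_L(v))$ whenever $L$ is right at $\key_L(v)$ and $\key_L(v)+1$. Hence we obtain a set $U$ with the guarantee of Lemma~\ref{lem:filter}, and with it \eqref{eq:U}, in time $O(n(k+\log P)\kappa^2)$.

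The set $U$ is still too large to be evaluated by Lemma~\ref{lem:exact} within this bound. We shrink it gradually, using the fact that lists of higher order are more reliable. For an order $h$ define an estimate $F_h(v)$ as follows. Split each summand of \eqref{eq:F}, say on level $\ell$, into at most $2^h$ queries to parts on level $h\lfloor\ell/h\rfloor$. Answer a query $S_{L'}(y)$ by the total penalty in the first $r_{L'}(y)$ positions of $L'$. One estimate takes time $O(\lambda^32^h)=O(2^{2h})$. Every list consulted is a base list or has order at least $2h$. By Lemma~\ref{lem:sort}, each fixed $v\in V$ satisfies
\[
\Pr[F_h(v)\ne F(v)]\le H\cdot2^h\cdot2^{-16h}\le2^{-14h}.
\]
The estimate $F_k$ consults only base lists and is exact.

For $h=\kappa,2\kappa,\dots,k/2$ we compute $F_h$ on $U$ and keep the at most $\lfloor n2^{-8h}\rfloor$ nodes with the smallest estimates, breaking ties by node number. Then $|U|\le n2^{-4h}$ holds at the start of step $h$, so each step takes $O(n)$ time. Finally we evaluate $F_k$ on the remaining nodes, again in $O(n)$ time, and compare with the sample.

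Suppose that $v^*$ is in $U$ before step $h$. If its estimate is correct, only nodes with wrong estimates can precede it. So it is removed only if its own estimate is wrong or at least $\lfloor n2^{-8h}\rfloor$ nodes of $V$ have wrong estimates. This event is defined without reference to $U$, and by Markov's inequality it has probability $O(2^{-6h})$. Summed over the orders, this adds $O(2^{-6\kappa})$ to the error probability.

\begin{theorem}\label{thm:small}
Let $a$ be a constant. For polynomially bounded integer lengths, radii and penalties, with all penalties at most $P\ge2$, a randomized word RAM algorithm solves the indirect covering subtree problem in worst-case time $O(n(\sqrt{\log n}+\log P)(\log\log n)^2)$ with error probability $O(\log^{-a}n)$.\qed
\end{theorem}

\section{Implications for Related Problems}\label{sec:impl}

Setting all offsets $o(v)$ to zero solves single maximum coverage location. In the \emph{absolute} version the facility may also lie inside an edge. For each customer $u$, consider the highest point within distance $\varrho(u)$ of $u$. Among the customers covered by an optimal point, take the one for which this highest point is lowest. That point covers all of them, so these $n$ candidates suffice. Each has integer depth and is the root or lies on the edge above $\tp(u)$. After a radix sort we insert the candidates as nodes of penalty zero and solve the discrete problem.

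In the \emph{$(1,X)$-medianoid problem} \cite{hakimi} we are given node weights and a non-empty set $X\subseteq V$. We seek a node, or in the absolute version a point, $y$ that maximizes the weight of the nodes $u$ with $d(u,y)<d(u,X)$. The distances $d(u,X)$ can be computed in linear time. Nodes with $d(u,X)=0$ cannot be won and get penalty and radius zero. The other nodes get their weights as penalties. The discrete problem is then maximum coverage with $\varrho(u)=d(u,X)-1$. In the absolute problem, the set of nodes won does not change strictly between consecutive integer positions on an edge, so some half-integer position is optimal. It therefore suffices to double all lengths and solve absolute maximum coverage with $\varrho(u)=2d(u,X)-1$, where $d$ is the original metric.

\begin{corollary}
On trees with polynomially bounded integer data, the time and error bounds of Theorems~\ref{thm:general} and~\ref{thm:small} hold for the discrete and absolute versions of single maximum coverage location and of $(1,X)$-medianoid with $X\subseteq V$. For the latter, $P$ bounds the node weights.\qed
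\end{corollary}

\section{Concluding Remarks}

The $\Theta(n\log n)$ complexity of indirect covering subtree on the real-number RAM does not persist for polynomially bounded integers on a randomized word RAM. The gain is a factor $\log\log n$ in general and almost $\sqrt{\log n}$ for small penalties. Our bounds are asymptotic, and the constants are far from practical.

Unlike the algorithm of \cite{sp}, ours may err, and it finds a minimum without computing all values $p(v)$. We leave open whether the same bounds can be reached deterministically, and whether time $O(n\log^{1-\varepsilon}n)$ is possible for all polynomially bounded penalties.

\end{document}
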